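# THE PRICE OF TRACKING A RANDOM WALK WITH UNKNOWN LAW IN GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A $d$-dimensional Lévy process, that is, a random walk in continuous time, is observed in Gaussian white noise of known level $\sigma$. Its law and starting point are arbitrary and unknown. We construct one estimator whose mean square error at any time $t$ is at most $1+d/2+\varepsilon$ times that of the optimal nonlinear filter which knows both, plus $C_\varepsilon\sigma^2/t$. The constant $C_\varepsilon$ depends only on $\varepsilon>0$ and $d$. We prove that the factor $1+d/2$ cannot be lowered. Both results hold for discrete-time walks with square integrable increments, with an additional remainder proportional to the mean square increment.

## 1. INTRODUCTION

The random walk is the standard model for a drifting parameter [3]. In its simplest form,

$$\theta_n=\theta_{n-1}+w_n,\qquad y_n=\theta_n+\sigma e_n, \tag{1}$$

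where $(w_n)$ and $(e_n)$ are independent i.i.d. sequences in $\mathbb R^d$. Le Calvez, Delyon and Juditsky [8] studied this model when the scale of $w_n$ is unknown. They select an averaging window by a rule of Lepski's type, and compare it with the best window at the cost of a logarithmic threshold. For deterministic signals of unknown smoothness, a logarithmic loss at a given time is unavoidable [9].

The question behind [8] is how much one loses by not knowing how the parameter moves. We answer it when the whole law of the increments is unknown. The benchmark is then the optimal nonlinear filter, which can be far better than any window or Kalman filter.

Earlier work uses other benchmarks or narrower models. See [6, 10] for recent window selection rules, [2] for Gaussian signals of unknown smoothness, and [13, 16] for regret against the Kalman filter. The method of [5] improves on the Kalman filter for non-Gaussian signals, but is not compared with the optimal filter. For finite alphabets, [11] attains the optimal error asymptotically for each fixed stationary ergodic source satisfying a positivity condition. In [12], the minimax cumulative regret over an abstract class of signal laws is identified with a channel capacity. We know of no earlier comparison with the optimal filter that is uniform over all increment laws.

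The result is cleanest in continuous time:

$$\theta_s=\theta_0+X_s,\qquad dY_s=\theta_s\,ds+\sigma\,dW_s. \tag{2}$$

Here $X$ is any Lévy process in $\mathbb R^d$, with Gaussian covariance $A$ and Lévy measure $\nu$, and $W$ is an independent standard Brownian motion. Only $\sigma$ is known. Let

$$R_t^*=\inf_\phi E|\phi(Y_{[0,t]})-\theta_t|^2,$$

where $\phi$ may depend on $\theta_0$ and on the law of $X$. We construct $\hat\theta_t$, which depends on neither, such that for every $\varepsilon>0$

$$E|\hat\theta_t-\theta_t|^2\le\Big(1+\frac d2+\varepsilon\Big)R_t^*+C_\varepsilon\frac{\sigma^2}{t}.$$

The remainder has the order of the error made in estimating an unknown constant. Theorem 1 gives a more precise bound, in which only large jumps contribute to the term $d/2$. Theorem 2 shows that the factor is optimal. Theorem 3 treats (1) with Gaussian noise and $E|w_1|^2<\infty$, with an extra remainder $C_\varepsilon E|w_1|^2$.

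We use several known ideas. The link between filtering error and relative entropy is due to Duncan [4] and Weissman [14]. Mixing over a finite net and averaging over sample sizes are used by Yang and Barron [15]. Our description of large jumps is close to the code of Aurzada and Dereich [1], who studied the coding complexity of Lévy processes up to constant factors.

## 2. ERROR VS INFORMATION

In all proofs we divide the signal by $\sigma$, so that $\sigma=1$. Constants $C$ depend only on $d$, and constants $C_\varepsilon$ only on $d$ and $\varepsilon$. They may change from line to line.

For $f\in L^2([0,T];\mathbb R^d)$, let $P_f$ be the law of $Y$ when $dY=f\,ds+dW$. Its density with respect to $P_0$ up to time $s$ is

$$\mathcal L_s(f)=\exp\Big(\int_0^s\langle f,dY\rangle-\frac12\int_0^s|f|^2\Big).$$

For a probability $\pi$ on $L^2$ and a random signal $X$ independent of $W$, put

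$$F_\pi(f)=\mathrm{KL}\Big(P_f\,\Big\|\int P_h\,\pi(dh)\Big),\qquad K(X,\pi)=EF_\pi(X).$$

The mutual information $I(X)=I(X;Y)$ is the minimum of $K(X,\pi)$, attained when $\pi$ is the law of $X$. Duncan's theorem [4] states that, if $E\|X\|^2<\infty$,

$$2I(X)=\int_0^T m_X(s)\,ds,\qquad m_X(s)=\inf_\phi E|\phi(Y_{[0,s]})-X_s|^2. \tag{3}$$

For a Lévy process, $m_X$ is nondecreasing. Indeed, revealing $X$ and $W$ on $[0,u]$ reduces the problem at time $u+s$ to the problem at time $s$.

**Lemma 1**

*(a) If $\pi\ge\alpha\pi'$, then $F_\pi\le F_{\pi'}+\log(1/\alpha)$.*

*(b) $F_{\pi*\rho}(f)\le\int F_\pi(f-g)\,\rho'(dg)+\mathrm{KL}(\rho'\|\rho)$ for all probabilities $\rho,\rho'$.*

*(c) $F_\pi(f+g)\le(1+\varepsilon)F_\pi(f)+\|g\|^2/\varepsilon$ for $0<\varepsilon\le1$.*

*Proof.* Part (a) is immediate. In (b), the right side is the relative entropy of $\rho'(dg)P_f(dY)$ with respect to $\rho(dg)\int P_{g+h}(dY)\pi(dh)$. The left side is that of their $Y$-marginals.

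For (c), restricting $\pi$ to a ball and using (a) and convexity shows that $F_\pi$ is finite. Take $\|g\|=1$ and set

$$\Phi(u)=F_\pi(f+ug)=\tfrac12\|f+ug\|^2-E\log\int e^{\langle h,f+ug\rangle+\int\langle h,dW\rangle-\|h\|^2/2}\pi(dh).$$

The logarithm is convex in $u$, so $\Phi(u)-u^2/2$ is concave. Wherever $\Phi'(u)$ exists, we get $0\le\Phi(u+z)\le\Phi(u)+\Phi'(u)z+z^2/2$ for all $z$. Hence $\Phi'^2\le2\Phi$. Thus $\sqrt{2F_\pi}$ is 1-Lipschitz, which implies (c). ∎

The next lemma shows that a small Brownian component in the prior absorbs slowly accumulating errors. Let $\rho_T$ be the law on $[0,T]$ of $(j/T)B$, where $B$ is a standard Brownian motion and the integer $j\ge1$ has probability $2^{-j}$.

**Lemma 2**

*Suppose that $D=X-X'$ satisfies $D_0=0$ and $E|D_s-D_u|^2\le v|s-u|+v'$ on $[0,T]$. Then, for any $\pi$ and $0<\varepsilon\le1$,*

$$K(X,\pi*\rho_T)\le(1+\varepsilon)K(X',\pi)+\frac C\varepsilon\big(1+T\sqrt v+Tv'\big).$$

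*Proof.* Put $j=\lfloor T\sqrt v\rfloor+1$ and $\lambda=j/T$. With $B$ independent of $(X,X')$, solve $dG=\lambda(D-G)ds+\lambda\,dB$, $G_0=0$. Then

$$D_s-G_s=e^{-\lambda s}D_s+\int_0^s\lambda e^{-\lambda(s-u)}(D_s-D_u)\,du-\lambda\int_0^se^{-\lambda(s-u)}dB_u.$$

Jensen's inequality gives $E|D_s-G_s|^2\le v/\lambda+v'+d\lambda/2$. Therefore $E\|D-G\|^2\le Cj+Tv'$.

Let $\rho'$ be the law of $G$ given $(X,X')$. By Girsanov's formula,

$$E\,\mathrm{KL}(\rho'\|\rho_T)\le\tfrac12E\|D-G\|^2+j\log2.$$

Apply Lemma 1(b), and then Lemma 1(c) to $X-G=X'+(D-G)$. ∎

## 3. THE ALGORITHM

Fix the time $t$. We run one Bayesian filter on every window ending at $t$, and average the results.

**The prior.** For an integer $N\ge1$ and $\tau=t/N$, the map

$$f\longmapsto\sqrt\tau\,f(\tau\,\cdot) \tag{4}$$

is an isometry from $L^2[0,t]$ onto $L^2[0,N]$. It preserves $F$, $K$ and $I$.

For an integer $k\ge2$, put $\varepsilon=1/k$ and $\delta=\varepsilon^2$. Let $L$ be an integer, large enough in terms of $\varepsilon$ and $d$ for the three requirements met in Section 4. Put $\Delta=\delta/L^2$.

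The centered laws on $\mathbb R^d$ with fourth moment at most $4L^4$ form a compact set for the Wasserstein distance $W_2$. Choose in this set a finite net $\mathcal M_k$ of radius $\delta\sqrt\Delta$. We define two priors on paths over $[0,N]$ starting from $0$.

- Under $\pi^S$, a law is drawn uniformly from $\mathcal M_k$. The path makes independent steps with this law at the multiples of $\Delta$.
- Under $\pi^J$, each interval $(i-1,i]$ independently contains $n$ jumps with probability $(1-\delta)\delta^n$. Each jump has size $z\in\delta\mathbb Z^d$ with probability proportional to $(1+|z|)^{-d-\varepsilon}$. Its date is uniform on $\{i-1+l/n(z):1\le l\le n(z)\}$, where $n(z)=\lceil(1+|z|^2)/\delta\rceil$.

Let $\pi_{k,N}$ be $\pi^S*\pi^J*\rho_N$, carried back to $[0,t]$ by (4). Our prior is

$$\pi=\sum_{k\ge2}\sum_{N\ge1}\frac{\pi_{k,N}}{k(k-1)N(N+1)}.$$

**The filter.** To handle the unknown level and drift, we add to the signal an affine function with a flat prior. The following lemma holds for any probability $\pi$.

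**Lemma 3**

*There is a jointly measurable functional $\beta_s(Y)$, depending only on $Y_{[0,s]}$, such that $\beta_s(Y+\int_0^\cdot g)=\beta_s(Y)+g(s)$ for every affine $g$. Moreover, for every $f$, the risk $r_f(s)=E_f|\beta_s-f(s)|^2$ satisfies*

$$r_f(s)\ge\frac{4d}s\ \text{ a.e.},\qquad\int_0^t\Big(r_f(s)-\frac{4d}s\Big)ds\le2F_\pi(f).$$

*Proof.* Let $dg$ be Lebesgue measure on the coefficients of the affine function $g$. Let $h^\perp$ be the component of $h$ orthogonal to affine functions in $L^2[0,s]$, and let $\hat g_s$ be the least squares affine fit to $dY$ on $[0,s]$. The Gram determinant of the functions $1$ and $u$ is $s^4/12$. Gaussian integration therefore gives

$$Z_s:=\iint\mathcal L_s(h+g)\,dg\,\pi(dh)=c\,s^{-2d}e^{\|\hat g_s\|^2/2}\int\mathcal L_s(h^\perp)\pi(dh),$$

with norms taken on $[0,s]$. In particular $0<Z_s<\infty$ almost surely. Since $E_f\|\hat g_s\|^2=\|f-f^\perp\|^2+2d$, we obtain

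$$E_f\log\frac{\mathcal L_s(f)}{Z_s}=\kappa_f(s)+2d\log s+\text{const}. \tag{5}$$

Here $\kappa_f(s)$ is the relative entropy between $P_f$ and $\int P_h\pi(dh)$ on the $\sigma$-field generated by the variables $\int_0^s\langle h^\perp,dY\rangle$, $h\in L^2$. These $\sigma$-fields increase with $s$. So $\kappa_f$ is nondecreasing and $0\le\kappa_f\le F_\pi(f)$.

For every $s_0>0$, $(Z_s/Z_{s_0})_{s\ge s_0}$ is a positive $P_0$-martingale. The martingale representation theorem defines $\beta$ by

$$dZ_s=Z_s\langle\beta_s,dY_s\rangle.$$

Under $P_f$, the increment of $\log(\mathcal L(f)/Z)$ on $[s_0,s]$ is $V_s+\frac12\langle V\rangle_s$, where $V_s=\int_{s_0}^s\langle f-\beta,dW\rangle$. It is also the log-density of $P_f$ with respect to the probability whose $P_0$-density is $\mathcal L_{s_0}(f)Z_s/Z_{s_0}$. The corresponding relative entropy is finite by (5), and it decreases under stopping. Stopping when $\langle V\rangle$ reaches an arbitrary level shows that $E_f\langle V\rangle_s<\infty$. Thus $E_fV_s=0$, and

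$$\int_{s_0}^s\Big(r_f(u)-\frac{4d}u\Big)du=2\kappa_f(s)-2\kappa_f(s_0).$$

This proves both inequalities.

Finally, $Z_s(Y+\int g)=Z_s(Y)\exp(\int_0^s\langle g,dY\rangle+\frac12\int_0^s|g|^2)$. So, for each $g$, equivariance holds for almost every $(s,Y)$. Redefine $\beta_s(Y)$ as the a.e. value of $g\mapsto\beta_s(Y+\int g)-g(s)$ if this map is a.e. constant, and as $\hat g_s(s)$ otherwise. By Fubini's theorem this changes $\beta$ only on a null set, and it makes equivariance exact. ∎

**The estimator.** We set

$$\hat\theta_t=\frac1t\int_0^t\beta_s\big(Y_{t-s+\cdot}-Y_{t-s}\big)\,ds. \tag{6}$$

On the window of length $s$, the signal is a constant plus a copy of $X$. By equivariance, the integrand has mean square error $r(s)=Er_{X-b\cdot}(s)$ for any $b\in\mathbb R^d$, where $b\,\cdot$ denotes $s\mapsto bs$.

Write $\sqrt{r(s)}\le\sqrt{r(s)-4d/s}+\sqrt{4d/s}$. The inequalities of Minkowski and Cauchy–Schwarz give

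$$\big(tE|\hat\theta_t-\theta_t|^2\big)^{1/2}\le\frac1{\sqrt t}\int_0^t\sqrt{r(s)}\,ds\le\inf_b\sqrt{2K(X-b\,\cdot,\pi)}+4\sqrt d. \tag{7}$$

No logarithm appears because $s^{-1/2}$ is integrable at $0$.

## 4. A BOUND FOR THE MEAN SQUARE ERROR

We make no assumption on the Lévy process. Let $N$ be the smallest positive integer such that $\tau=t/N$ satisfies

$$a(\tau):=\frac{\tau^2\operatorname{tr}A}{\sigma^2}+\tau\int\Big(1\wedge\frac{\tau|x|^2}{\sigma^2}\Big)\nu(dx)\le1. \tag{8}$$

It exists because $a(\tau)\to0$ as $\tau\to0$. Since $a(\tau)/\tau^2$ is nonincreasing, $a(\tau)\ge1/4$ whenever $N\ge2$.

**Remark:** For a Brownian motion of scale $\gamma$, $\tau$ is of order $\min(t,\sigma/\gamma)$. It thus extends the optimal window of [8] to arbitrary laws. The estimator does not use it.

**Theorem 1**

*In model (2), for every Lévy process, every $\theta_0$ and all $t,\sigma,\varepsilon>0$,*

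$$E|\hat\theta_t-\theta_t|^2\le(1+\varepsilon)R_t^*+d\min\Big\{\frac{R_t^*}2,\ \sigma^2\int\log_+\frac{\varepsilon|x|^2}{R_t^*}\,\nu(dx)\Big\}+C_\varepsilon\frac{\sigma^2}t.$$

*The minimum is read as $0$ when $R_t^*=0$.*

**Proof:**

Take $\varepsilon=1/k$ with $k$ large. We rescale by (4), with the $N$ of (8), and keep the letter $X$ for the process on $[0,N]$. Its characteristics satisfy

$$\operatorname{tr}\tilde A+\int(1\wedge|x|^2)\tilde\nu(dx)=a(\tau)\le1.$$

Write $X_s=b_0s+S_s+J_s$, where $J$ is the sum of the jumps of norm larger than $L$. Then $S$ is a martingale independent of $J$, with $E|S_s|^2\le L^2s$. Put

$$q=\tilde\nu(|x|>L)\le1,\qquad\Lambda=\int_{|x|>L}\log|x|\,\tilde\nu(dx).$$

We first show that our prior pays about $(d+2)\log|x|$ for a large jump $x$, and almost nothing for ignoring the law of $S$.

**Lemma 4**

$$\inf_bK(X-b\,\cdot,\pi)\le(1+C\varepsilon)\big(I(S)+(d+2)N\Lambda\big)+C\varepsilon N+C_\varepsilon.$$

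*Proof.* We have $E|S_\Delta|^4\le3(\Delta L^2)^2+\Delta L^4\le4L^4$. Hence some $\mu\in\mathcal M_k$ lies within $\delta\sqrt\Delta$ of the law of $S_\Delta$. Couple the increments of $S$, independently at each step, with those of a walk $S'$ of step law $\mu$.

On the grid, $S-S'$ is a centered walk with variance at most $\delta^2$ per unit time. Between grid points, $S$ moves by at most $L^2\Delta=\delta$ in mean square. Thus $D=S-S'$ satisfies

$$E|D_s-D_u|^2\le C(\delta^2|s-u|+\delta). \tag{9}$$

Under (9), the last term of Lemma 2 is at most $C\varepsilon N+C_\varepsilon$. Taking the law of $S$ as prior in that lemma, we get

$$I(S')\le(1+\varepsilon)I(S)+C\varepsilon N+C_\varepsilon. \tag{10}$$

For each jump $(u,x)$ of $J$, round $x$ to a nearest $z\in\delta\mathbb Z^d$, and round $u$ up to a multiple $u'$ of $1/n(z)$. Let $J'$ be the resulting path. Then

$$J_s-J'_s=\sum(x-z)1_{u\le s}+\sum z\,1_{u\le s<u'}.$$

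The first sum is a linear function $b_1s$ plus a martingale with variance at most $d\delta^2$ per unit time. The norm of the second is at most the Poisson sum $\sum|z|1_{s-1/n(z)<u\le s}$, whose mean and variance are both at most $\delta$. So, with $b=b_0+b_1$, the process $X-b\,\cdot-S'-J'$ also satisfies (9). Lemma 2 and Lemma 1(a) give

$$K(X-b\,\cdot,\pi_{k,N})\le(1+\varepsilon)\Big(I(S')+\log|\mathcal M_k|+E\log\frac1{\pi^J\{J'\}}\Big)+C\varepsilon N+C_\varepsilon.$$

Each unit interval contributes at most $-\log(1-\delta)\le2\delta$ to $\log(1/\pi^J\{J'\})$. Each jump adds at most $(d+2+\varepsilon)\log|x|+c_\varepsilon$, where $c_\varepsilon$ does not depend on $L$. We require $\varepsilon\log L\ge c_\varepsilon$. Then

$$E\log\frac1{\pi^J\{J'\}}\le2\delta N+(d+2+2\varepsilon)N\Lambda.$$

Passing from $\pi_{k,N}$ to $\pi$ costs $\log(k(k-1)N(N+1))\le\varepsilon N+C_\varepsilon$. With (10), this proves the lemma. ∎

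We next show that even the optimal filter pays $2\log|x|$ for the date of a jump. We use Fano's inequality in the following form. If $U$ is uniform on $n$ values and belongs with probability at least $1-\eta$ to a list of $l\le n$ values computed from $Y$, then

$$I(U;Y)\ge(1-\eta)\log(n/l)-\log2. \tag{11}$$

**Lemma 5**

*On an interval of length $h$, let the signal be $c+x1_{s\ge U}+S_s$, with $U$ uniform and $|x|\ge H$. Cut the interval into $n=\lceil H^{2-\varepsilon}\rceil$ equal cells, where $0<\varepsilon<1$. Without knowing $c$ or $x$, one can select two cells which miss $U$ with probability at most $P(\sup|S|>H/16)+\eta(H)$. The function $\eta$ depends only on $h,\varepsilon,d$, and tends to $0$ as $H\to\infty$.*

*Proof.* Let $\bar y_i$ be the average of $dY$ over cell $i$. Select the first pair $(i,i+1)$ with $|\bar y_{i+1}-\bar y_i|>H/4$.

Outside an event of probability at most $\eta(H)=2/n+2dn\exp(-H^2h/(512dn))$, the date $U$ lies in an interior cell and all noise averages have norm less than $H/16$. If also $\sup|S|\le H/16$, the noise and $S$ together contribute less than $H/4$ to each difference. The jump affects only the two differences involving its cell, and contributes at least $H/2$ to one of them. So the selected pair contains $U$. ∎

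Let $X^M$ be $X$ with its jumps of norm larger than $M$ removed, and put $\Gamma=\sup_M2I(X^M)$. Revealing these jumps shows that $m_{X^M}\le m_X$. By (3) and monotonicity,

$$\Gamma\le tR_t^*,\qquad\text{and}\qquad\Gamma\le2I(X)\ \text{ if }E\|X\|^2<\infty. \tag{12}$$

**Lemma 6**

$$2I(S)+(4-C\varepsilon)N\Lambda\le\Gamma\qquad\text{and}\qquad N\le1+C\Gamma.$$

*Proof.* A known drift does not change the information, so take $b_0=0$. For $M>L$, write $X^M=S+J^M$, and let $Y$ be the observation of $X^M$. The chain rule gives $I(X^M)=I(J^M;Y)+I(S)$.

Cut $[0,N]$ into $N/\varepsilon$ blocks of length $\varepsilon$. The jumps in different blocks are independent. Therefore $I(J^M;Y)$ is at least the sum, over blocks, of the information between $Y$ and the jumps in that block.

Condition on the number and sizes of the jumps of $J^M$ in one block. There is exactly one, with size in $dx$, with probability at least $\varepsilon e^{-\varepsilon}\tilde\nu(dx)$ for $L<|x|\le M$. Its date $U$ is then uniform. By Kolmogorov's inequality, $S$ moves by more than $|x|/16$ during the block with probability at most $256\varepsilon L^2/|x|^2\le256\varepsilon$.

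Lemma 5 with $H=|x|$, and (11), now bound the conditional information about $U$ from below by $(2-C\varepsilon)\log|x|$, provided $L$ is large enough. This is our second requirement on $L$. Summing over blocks and letting $M\to\infty$ proves the first inequality.

For the second, we may assume $N\ge2$. Choose $M$ such that $\operatorname{tr}\tilde A+\int_{|x|\le M}(1\wedge|x|^2)\tilde\nu(dx)\ge1/5$. Let $\zeta=\int_0^1X^M_sds$ and $\varphi_j=Ee^{i\zeta_j}$. The Lévy–Khintchine formula gives

$$-\log|\varphi_j|=\frac{\tilde A_{jj}}6+\int_{|x|\le M}\Big(1-\frac{\sin x_j}{x_j}\Big)\tilde\nu(dx).$$

Since $1-\sin u/u\ge(1\wedge u^2)/7$, some coordinate has $|\varphi_j|\le e^{-1/(35d)}$.

The variable $\exp(i(Y_1-\zeta)_j)$ has mean $e^{-1/2}$ under the joint law of $(\zeta,Y_1)$. Under the product of the marginals, its mean is $e^{-1/2}|\varphi_j|^2$. Pinsker's inequality gives $I(\zeta;Y_1)\ge1/C$, so the information on $[0,1]$ is at least $1/C$. By (3) and monotonicity, the information on $[0,N]$ is at least $N/C$. ∎

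We can now conclude. Let $R$ be any positive finite number with $R\ge\Gamma$. For small $\varepsilon$, Lemma 6 gives $2I(S)+4N\Lambda\le(1+C\varepsilon)R$ and $N\le1+CR$. By Lemma 4,

$$2\inf_bK(X-b\,\cdot,\pi)\le(1+C\varepsilon)R+2dN\Lambda+C_\varepsilon.$$

We bound $2N\Lambda$ in two ways. First, $2N\Lambda\le R/2+C\varepsilon R$. Second, for $|x|>L$,

$$2\log|x|\le\log_+\frac{\varepsilon N|x|^2}R+\frac{\varepsilon R}N+2\log\frac1\varepsilon.$$

Our third requirement is $\varepsilon\log L\ge2\log(1/\varepsilon)$. After integration against $N\tilde\nu$ over $|x|>L$, the last two terms then contribute at most $q\varepsilon R+\varepsilon N\Lambda\le C\varepsilon R$. Returning to the original Lévy measure, we have proved that

$$2\inf_bK(X-b\,\cdot,\pi)\le(1+C\varepsilon)R+d\min\Big\{\frac R2,\ t\int\log_+\frac{\varepsilon t|x|^2}R\,\nu(dx)\Big\}+C_\varepsilon. \tag{13}$$

If $R_t^*=\infty$ there is nothing to prove. Otherwise, by (12), take $R=tR_t^*$, or let $R\downarrow0$ if $R_t^*=0$. Insert (13) in (7), and use $(u+v)^2\le(1+\varepsilon)u^2+(1+1/\varepsilon)v^2$. Since $k$ is arbitrarily large and the integral is nondecreasing in $\varepsilon$, the theorem follows. ∎

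**Corollary**

*(a) Uniformly over Brownian motions with any drift and covariance, $E|\hat\theta_t-\theta_t|^2\le(1+\varepsilon)R_t^*+C_\varepsilon\sigma^2/t$.*

*(b) For every Lévy process, up to factors depending only on $d$,*

$$R_t^*+\frac{\sigma^2}t\asymp\frac{\sigma^2}\tau+\sigma^2\int\log_+\frac{\sqrt\tau|x|}\sigma\,\nu(dx).$$

*(c) For fixed $\sigma$ and a fixed law with $0<R_{t_0}^*<\infty$ for some $t_0$, we have $E|\hat\theta_t-\theta_t|^2/R_t^*\to1$ as $t\to\infty$.*

*Proof.* Part (a) is the case $\nu=0$.

For (b), fix a small $\varepsilon$ and note that $\Lambda\le\int\log_+|x|\,\tilde\nu(dx)\le\Lambda+\log L$. The lower bound follows from Lemma 6 and (12). Lemma 2, with $X'=0$ and the point mass at $0$ as prior, gives $I(S)\le C(1+NL)$. The upper bound then follows from Lemma 4 and (7).

In (c), part (b) gives $\int\log_+|x|\,\nu(dx)<\infty$, and $R_{t_0}^*\le R_t^*<\infty$ for $t\ge t_0$. The integral in Theorem 1 therefore tends to $0$ with $\varepsilon$, uniformly in $t\ge t_0$. ∎

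The two terms in (b) are the filtering counterparts of the two coding terms of [1].

## 5. THE FACTOR $1+d/2$ IS OPTIMAL

When the jumps take finitely many known values, the optimal filter pays essentially only for their dates. An estimator which does not know these values must also pay for the sizes.

**Theorem 2**

*Let $0<c<1+d/2$ and $C_0,t,\sigma,\lambda>0$. For every estimator $\tilde\theta_t$ in model (2), there is a compound Poisson process with rate $\lambda$, finitely many jump sizes and $\theta_0=0$, such that*

$$E|\tilde\theta_t-\theta_t|^2>cR_t^*+C_0\sigma^2/t.$$

**Proof:**

Draw $z_1,\dots,z_M$ independently and uniformly from $Q=[H,2H]^d$. Given $z$, each jump chooses a uniform label $i$ and has size $z_i$. We let $H\to\infty$ with $M$ fixed.

*The error when $z$ is known.* Fix $T>t$. Let $X'$ be obtained by rounding the jump dates in $[0,T]$ up to multiples of $H^{-2}$. If there are $n$ jumps, then $\|X-X'\|\le2n\sqrt d$.

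Consider the prior which gives probability $2^{-n-1}$ to $n$ jumps, with uniform labels and uniform rounded dates. Lemma 1(a), with $\pi'$ the point mass at $X'$, gives $I(X)\le2\lambda T\log H+O(1)$, uniformly in $z$. By (3) and monotonicity, $(T-t)R_t^*\le2I(X)$. Since $T$ is arbitrary,

$$\sup_zR_t^*\le(4\lambda+o(1))\log H. \tag{14}$$

*The error when $z$ is unknown.* Fix $h<\min(t,1/\lambda)$. Let $E_0$ refer to the zero signal. Let $E_u$ refer to the signal $x1_{\cdot\ge u}$, with $x$ uniform on $Q$. For $s\le h$ define

$$\varrho(s)=\inf_\phi\Big\{E_0|\phi|^2+\lambda\int_0^sE_u|\phi-x|^2du\Big\},$$

where $\phi$ depends on $Y_{[0,s]}$. Then $\varrho(s)\le\varrho(h)$. To see this, discard the terms $u<h-s$ in $\varrho(h)$. The observations before $h-s$ are pure noise in all remaining terms.

Reveal to the estimator the jumps and their labels up to time $t-h$. If there were $n$ of them, a new jump has an unused label with probability at least $1-n/M$, and its size is then uniform on $Q$. Keep only two events: no jump in $(t-h,t]$, and exactly one jump there, with an unused label. This shows that the Bayes risk $\mathcal B$, with $z$ random, satisfies

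$$\mathcal B\ge e^{-\lambda h}(1-\lambda t/M)\,\varrho(h). \tag{15}$$

Let $\xi$ be the signal on $[0,h]$ which equals $x1_{\cdot\ge U}$ with probability $\lambda h$, where $U$ is uniform, and is zero otherwise. Then $m_\xi(s)\le\varrho(s)\le\varrho(h)$. By (3),

$$h\varrho(h)\ge2I(\xi)\ge2\lambda h\,I(U,x;Y\mid\text{a jump occurs}).$$

Given a jump, Lemma 5 places $U$ in two of $\lceil H^{2-\varepsilon}\rceil$ cells with probability tending to one. The average of $dY$ over the final interval of length $H^{-\varepsilon}$ equals $x+O_P(H^{\varepsilon/2})$. With probability tending to one, it places $x$ in $3^d$ of $\lceil H^{1-\varepsilon}\rceil^d$ equal subcubes of $Q$.

Applying (11), and then letting $\varepsilon\to0$, we find

$$\varrho(h)\ge\big((4+2d)\lambda-o(1)\big)\log H.$$

Take $h$ small and $M$ large. By (14) and (15), $\mathcal B-c\sup_zR_t^*\to\infty$. Every estimator has risk at least $\mathcal B$ for some $z$, and the theorem follows. ∎

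## 6. DISCRETE TIME

We return to model (1), with standard Gaussian $e_n$ and $\gamma^2=E|w_1|^2<\infty$. Put $\bar w=Ew_1$. Let $R_n^*$ be the error of the optimal filter which knows $\theta_0$ and the law of $w_1$. As before, it is nondecreasing in $n$.

**Theorem 3**

*There is an estimator, independent of $\theta_0$ and of the law of $w_1$, such that for all $n\ge1$ and $\varepsilon>0$,*

$$E|\hat\theta_n-\theta_n|^2\le(1+\varepsilon)R_n^*+d\min\Big\{\frac{R_n^*}2,\ \sigma^2E\log_+\frac{\varepsilon|w_1-\bar w|^2}{R_n^*}\Big\}+C_\varepsilon\Big(\frac{\sigma^2}n+\gamma^2\Big).$$

*Conversely, given $0<c<1+d/2$ and $C_0>0$, for all large $n$ no estimator has error at most $cR_n^*+C_0(\sigma^2/n+\gamma^2)$ for every such law.*

**Proof:**

Interpolate the partial sums of the $y_i$ with independent Brownian bridges. This produces a white noise observation $Y$ of the signal $\theta_0+\Theta_s$, where $\Theta_s=\theta_{\lceil s\rceil}-\theta_0$.

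Use (6) with $t=n$ and with the prior $\pi*\rho_n$ in place of $\pi$. Start the window of length $s$ at $n-\lceil s\rceil$, so that the signal at its end is $\theta_n$. Then (7) holds with $\Theta$ and $\pi*\rho_n$. Averaging over the bridges can only reduce the error.

Let $\mu$ be the law of $w_1-\bar w$. Let $X$ be the compound Poisson process with rate $1$ and jump law $\mu$, and define $N$ and $\tau=n/N$ by (8). To compare $\Theta$ with $X$ we use the following lemma.

**Lemma 7**

*For every integer $\ell\ge1$,*

$$v_0:=\ell^{-1}W_2^2\big(\mu^{*\ell},\operatorname{law}X_\ell\big)\le\min\big\{2\gamma^2,\ C(\ell^{-1/2}\tau^{-2}+\gamma^2/\tau)\big\}.$$

*Proof.* The independent coupling gives $2\gamma^2$. Call a step large if its norm exceeds $\tau^{-1/2}$. By (8), large steps have probability $p\le1/\tau$, and the other steps contribute at most $\tau^{-2}$ to the second moment. If $p>1/2$, the first bound implies the second. So assume $p\le1/2$.

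Couple a Bernoulli and a Poisson variable of mean $p$ so that the former equals $1$ whenever the latter is positive. Their difference is centered, with variance $p^2$. Summing $\ell$ copies gives a binomial count $\kappa$ and a Poisson count $\kappa'$ with $E(\kappa-\kappa')^2=\ell p^2$. Let $\kappa''$ be an independent Poisson count of mean $\ell(1-p)$. Then $E(\ell-\kappa-\kappa'')^2\le\ell$.

Take one i.i.d. sequence of large steps and one of small steps. Use $\kappa$ and $\ell-\kappa$ of them for the walk, and $\kappa'$ and $\kappa''$ of them for $X_\ell$.

A large step has second moment at most $\gamma^2/p$. So the large parts differ by at most $\ell p\gamma^2$ in mean square. A small step has variance at most $2\tau^{-2}$ and, because $\mu$ is centered, squared mean at most $4p\gamma^2$. So the small parts differ by at most $2\sqrt\ell\,\tau^{-2}+4\ell p\gamma^2$ in mean square. ∎

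Take $\varepsilon=1/k$ and $\ell=k^8$. On successive blocks of length $\ell$, independently couple the two paths so that their total increments are optimally coupled. Then $D=\Theta-\bar w\,\cdot-X$ satisfies the hypothesis of Lemma 2 with $v=Cv_0$ and $v'=C\ell\gamma^2$. Moreover,

$$n\sqrt{v_0}\le C\big(\varepsilon^2N+\sqrt{Nn\gamma^2}\big)\le C\varepsilon^2N+C_\varepsilon n\gamma^2.$$

The last term of Lemma 2 is thus at most $\mathcal E=C\varepsilon N+C_\varepsilon(1+n\gamma^2)$. Applying that lemma in both directions gives

$$\inf_bK(\Theta-b\,\cdot,\pi*\rho_n)\le(1+\varepsilon)\inf_bK(X-b\,\cdot,\pi)+\mathcal E, \tag{16}$$

$$I(X)\le(1+\varepsilon)I(\Theta)+\mathcal E. \tag{17}$$

For $s\in(i-1,i]$, we have $m_\Theta(s)\le R_{i-1}^*+\gamma^2$. Hence $2I(\Theta)\le n(R_n^*+\gamma^2)$.

By Lemma 6 and (12), $N\le1+CI(X)$, and $I(X)$ is finite. For small $\varepsilon$, the term $C\varepsilon N$ in (17) can therefore be absorbed on the left. We obtain

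$$\Gamma\le2I(X)\le R:=(1+C\varepsilon)nR_n^*+C_\varepsilon(1+n\gamma^2).$$

Use this $R$ in (13), and then apply (16) and (7). Since $R\ge nR_n^*$ and $N\le1+CR$, the upper bound follows.

For the converse, take the family of Section 5 with $t=\lambda=1$. Fix $M$ and $H$ so that $\mathcal B>c\sup_zR_1^*+C_0$. Sample the process at the times $i/n$, and add Gaussian noise of variance $\sigma^2=n$. This is model (1) with $\sigma^2/n=1$ and $\gamma^2=O(1/n)$. It is equivalent to observing $X_{\lceil ns\rceil/n}$ in unit white noise on $[0,1]$.

This step signal converges to $X$ in mean square in $L^2[0,1]$. By Pinsker's inequality, the joint law of $(X_1,Y)$ converges in total variation to that of model (2), both for fixed and for random $z$. Truncating $X_1$, whose law does not depend on $n$, shows that the optimal errors converge too. They are bounded uniformly in $z$.

For large $n$, the discrete Bayes risk thus exceeds the average over $z$ of $cR_n^*+C_0(\sigma^2/n+\gamma^2)$. Rescaling gives the result for any $\sigma$. ∎

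**Remark:** For the isotropic Gaussian walk of [8], the Kalman error $R_n^*$ is of order $\gamma\sigma$ when $\sigma/n\le\gamma\le\sigma$. The minimum in Theorem 3 is then at most $\varepsilon\sigma^2\gamma^2/R_n^*\le C\varepsilon R_n^*$. So the ratio of our error to the Kalman error tends to $1$ whenever $\gamma/\sigma\to0$ and $n\gamma/\sigma\to\infty$.

**Remark:** In discrete time, some remainder beyond $\sigma^2/n$ is necessary. Let $w_1$ be uniform on the points $z_1,\dots,z_M$ of Section 5, with $M\ge2n$, and let $H\to\infty$. A filter which knows these points decodes every step, and its average error tends to $0$. Without this knowledge, the last step is new with probability at least $1/2$, so the Bayes risk is at least $d\sigma^2/2-o(1)$.

## 7. CONCLUSION

For a Lévy process in Gaussian white noise, not knowing the law multiplies the tracking error by $1+d/2$ in the worst case, up to an arbitrarily small $\varepsilon$ and a remainder $C_\varepsilon\sigma^2/t$. In dimension one the factor is $3/2$. It is the ratio between the information in the date and size of a large jump and the information in its date alone. The same factor governs square integrable discrete-time walks, with the extra remainder $C_\varepsilon\gamma^2$.

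Our estimator is built from an infinite mixture, and we make no claim about its computational cost. We have not tried to optimize $C_\varepsilon$. A recursive version and the case of non-Gaussian observation noise are left open.
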